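# Recovering Generic Latent Structure Influence Processes from a Few Sensors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A latent structure influence process describes a group by one Markov chain per member, and it is normally fitted with a sensor on every member. We show that, for stationary processes with generic parameters, the number of sensors needed does not grow with the group. If there are $C\ge4$ chains with two states each, one noisy sensor on one chain determines $C$ and all the transition probabilities, among all influence processes of no larger order. This includes the influences between members who are never observed. The joint laws of three readings suffice, and those of two readings do not. If the chains have at most $d+1$ states, then $32d$ one-bit sensors allow the whole process to be reconstructed from exact moments of order at most three, with polynomially many arithmetic operations and eigendecompositions. We do not prove a polynomial bound on the sample size.

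Chapter 0 fixes the notation and reviews earlier work. Chapter 1 describes the problem and states the results. Chapter 2 proves that one sensor identifies a generic two-state process. Chapter 3 gives the reconstruction algorithm. Chapter 4 lists what remains open.

# Chapter 0. Notation and Preliminaries

In this chapter we define the model and say what a generic model is. We then compute how products of functions evolve, and we end with the earlier work on identifiability.

**Definition 1.** An *influence process* is a stationary Markov chain $S_t=(S_t^{(0)},\dots,S_t^{(C-1)})$ in which chain $c$ has $m_c\ge2$ states. Given $S_t=x$, the components of $S_{t+1}$ are independent, and

$$\Pr(S^{(c)}_{t+1}=s\mid S_t=x)=\sum_{c'}h^{(c',c)}(x_{c'},s).$$

Its *order* is $N=\sum_c(m_c-1)$. A *sensor* on chain $c$ emits a bit $Y_t^{(c)}$ whose law depends only on $S_t^{(c)}$. All these bits are independent given the states. A *model* is an influence process with sensors on some chains, always including chain $0$. Two models are *equivalent* if their transition probabilities and sensors agree after renaming the states and the unsensed chains.

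This is the latent structure influence process of Dong [1, Section 2.2], built on the influence model of Asavathiratham [2]. There each $h^{(c',c)}$ is a weight times a stochastic matrix. Any additive family of probabilities takes that form after terms independent of $x$ are moved between the summands. Such moves do not change the process, so the object to recover is the sum. It determines every influence $h^{(c',c)}(i,s)-h^{(c',c)}(j,s)$.

Let $P\varphi(x)=E[\varphi(S_{t+1})\mid S_t=x]$. Let $V_c$ be the space of functions of $x_c$ with mean zero under the stationary marginal $\mu_c$, and let $V=\bigoplus_cV_c$. Then $\dim V=N$, and $P$ restricts to a linear map $A:V\to V$. A sensor is described by its mean and by

$$f_c=E[Y_t^{(c)}\mid S_t^{(c)}]-EY_t^{(c)}\in V_c .$$

We abbreviate $f=f_0$ and $Y=Y^{(0)}$.

The *parameters* of a model are the marginal probabilities of the states $2,\dots,m_c$, the matrix of $A$ in the basis of the centered indicators of these states, and the sensor probabilities. Any positive marginals and any sufficiently small $A$ define an influence process.

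**Definition 2.** A list of parameters is *generic* if it is algebraically independent over $\mathbb Q$. Lebesgue-almost every list is generic.

We use one standard principle throughout. Suppose that a condition is expressed by polynomial equations and inequations over $\mathbb Q$, possibly with quantifiers over $\mathbb C$. If it holds on a nonempty open set, then it holds at every generic point. In particular, a matrix of rational functions over $\mathbb Q$ that has full rank at one point has full rank at all generic points. That one point need not be a probabilistic model.

We split the space of formal products of two elements of $V$ as

$$\mathrm{Sym}^2V=K\oplus D,\qquad K=\bigoplus_{c<c'}V_cV_{c'},\qquad D=\bigoplus_c\mathrm{Sym}^2V_c ,$$

and put $\mathcal A(uv)=(Au)(Av)$. A formal product also represents a function. The space $\mathbb R\oplus V\oplus K$ embeds in the functions on the joint state space. An element $w\in D$ represents a function $\tau(w)+\sigma(w)$, with $\tau(w)\in V$ and $\sigma(w)\in\mathbb R$.

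By conditional independence, $PQ$ is the function represented by $\mathcal AQ$ whenever $Q\in K$. Thus $P$ acts on

$$F=(\mathbb R\oplus V\oplus K)/\mathbb R .$$

We have $\dim F\le N(N+1)/2$, with equality exactly when every chain has two states. We write $P_2$ for the map induced by $P$ on $F/V\cong K$.

**Example 1.** For two-state chains, let $z_i$ span $V_i$, and write $Az_i=\sum_ja_{ij}z_j$ and $z_i^2=\tau_iz_i+\sigma_i$. For $i\ne j$,

$$P(z_iz_j)=\sum_{k<l}(a_{ik}a_{jl}+a_{il}a_{jk})z_kz_l+\sum_ka_{ik}a_{jk}(\tau_kz_k+\sigma_k).$$

The first sum is $P_2(z_iz_j)$. The second arises when $i$ and $j$ are influenced by the same chain $k$.

**Definition 3.** For a sequence $I=(I_0,\dots,I_L)$ in $\mathrm{Sym}^2V$, define $Q_s\in K$ and $w_s\in D$ by

$$Q_{L+1}=0,\qquad Q_s+w_s=\mathcal AQ_{s+1}+I_s\quad(s=L,\dots,0).\tag{0.1}$$

The $w_s$ are the *collisions* of $I$. We call $I$ a *relation* if $Q_0=0$.

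Applying $P^s$ or $\mathcal A^s$ to (0.1) and summing over $s$ gives

$$\sum_sP^sI_s=Q_0+\sum_sA^s\tau(w_s)+\sum_s\sigma(w_s)\quad\text{as functions},\tag{0.2}$$

$$\sum_s\mathcal A^sI_s=Q_0+\sum_s\mathcal A^sw_s\quad\text{in }\mathrm{Sym}^2V.\tag{0.3}$$

We now turn to earlier work. Asavathiratham [2] showed that the moments of the influence model up to any given order obey closed linear recursions. The action of $P$ on $F$ is the second-order case. Gómez Uribe [3] studied estimation under partial observation. He, Wan and Lewis [4] gave identifiability conditions for the influence model. Roy [5] pointed out that their conditions for the partially observed case rest on a Markov model of the observed chains. The observed chains are not Markov in general.

Petrie [6], and Allman, Matias and Rhodes [7], proved that generic hidden Markov models are identifiable. These theorems do not apply here, because exponentially many joint states share the same output law. Indeed, a positive joint transition matrix can be conjugated by any matrix near the identity that has unit row sums and mixes only such states. The result is a hidden Markov model with the same output. Any uniqueness must therefore come from the influence structure.

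Geiger, Zhang, Gong, Janzing and Schölkopf [8] treated autoregressive processes with non-Gaussian noise and no more hidden than observed components. They identified the coefficients between the observed components, and part of those from hidden to observed components.

The closest work in spirit is that of Benjamini, Helman Tov and Zhukovskii [9], who asked what one vertex of a noisy voter model reveals about the graph. They proved that it distinguishes almost all pairs of graphs, for almost all noise levels. We prove uniqueness against every competitor of no larger order, with unknown real weights and an unknown sensor. Unweighted graphs are not generic in our sense, so we do not address their conjecture about all graphs.

We also borrow two standard tools: realizing a linear system from shifted moment sequences [10], and separating components by simultaneous diagonalization [11].

# Chapter 1. Introduction

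The purpose of fitting an influence process is to learn who influences whom. In this chapter we explain why unobserved members seem to defeat this purpose, and we state the theorems showing that generically they do not.

## 1.1 Groups with Unobserved Members

Dong [1] asks how many latent states a process requires, and whether a long sample leads to the correct model. Both questions become harder when the group is larger than the set of people who carry sensors. The 81 cellphone users analyzed in [1], for instance, belonged to a much larger community. Two of them may agree because one follows the other, or because both follow somebody outside the study.

**Example 2.** Consider the Gaussian network $X_{t+1}=AX_t+\xi_{t+1}$ with standard normal noise. Rotating the unobserved coordinates changes $A$ and leaves the law of the observed coordinates unchanged. Two unobserved members already make a generic network unidentifiable.

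The marginals of an influence process follow a linear recursion of the same kind, and this recursion also admits changes of basis. The products of marginals behave differently. The splitting $K\oplus D$ distinguishes two functions of the same chain from two functions of different chains. We show that this distinction can be detected at a single sensor.

## 1.2 The Main Results

**Theorem 1.** *Let $M$ have $C\ge4$ two-state chains with generic transition parameters. Let it have one sensor, whose output law differs between the two states of chain $0$. Let $M'$ be any model of order at most $C$ with one sensor. Suppose that $(Y_0,Y_r,Y_{r+s})$ has the same law in both models for*

$$1\le r\le C(C+1),\qquad 1\le s\le C .$$

*Then $M'$ is equivalent to $M$.*

*In contrast, $M$ lies in a family of dimension at least $C^2-C-1$ whose members have the same law of $(Y_0,Y_r)$ for every $r$.*

**Theorem 2.** *Let $M$ be a generic model in which every chain has at most $d+1$ states and at least $32d$ chains carry sensors. Suppose we are given $d$, a bound $\bar N\ge N$, and the exact sensor moments of order at most three at lags $O(\bar N^2)$. Then Algorithm 1 returns a model equivalent to $M$. It uses a number of arithmetic operations and eigendecompositions polynomial in $\bar N$.*

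We add some comments on these statements.

- The number of chains, their numbers of states and the sensor errors are not given. They are part of what is recovered.
- The competitor $M'$ need not be generic. Some restriction on $M$, and on the order of $M'$, is unavoidable, because an unsensed chain that influences no other chain cannot be detected.
- The influences need not be weak. The joint chain has at least $2^C$ states, and the algorithm never forms it.
- For the models of Theorem 1, one sample path gives a consistent estimate of both $C$ and the parameters (Section 2.5).

# Chapter 2. Identification from One Sensor

This chapter proves Theorem 1. We first show that third moments reveal the action of $P$ on $F$. Next, we show that the part of this action that does not involve $\tau$ leaves finitely many candidates for $A$. We then give a rank test that recognizes individual chains. The candidates do not depend on $\tau$, and this allows us to apply the test to one chain at a time.

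## 2.1 What the Moments Reveal

In this section the numbers of states are arbitrary. The *signature* of $\varphi\in F$ is the sequence

$$\mathrm{sig}(\varphi)=\big(\mathrm{Cov}(\varphi(S_r),Y_0)\big)_{r\ge1}.$$

Applying $P$ shifts the signature by one place. Writing $\bar Y$ for centered readings, we have, for $s\ge1$,

$$\mathrm{sig}(f_c)_r=E[\bar Y^{(c)}_r\bar Y_0],\qquad \mathrm{sig}(f_c\cdot A^sf)_r=E[\bar Y_{r+s}\bar Y_r^{(c)}\bar Y_0].\tag{2.1}$$

For a generic model, $Af,\dots,A^Nf$ is a basis of $V$.

**Lemma 1.** *For a generic model, $\mathrm{sig}$ is injective on $F$.*

*Proof.* By the Cayley–Hamilton theorem, the first $\dim F$ terms determine a signature. These terms are rational in the parameters, so one example suffices.

Choose positive, nonuniform marginals. The cubic form $u\mapsto Eu^3$ is nonzero on each $V_c$, so $V_c$ has an orthonormal basis whose members all have nonzero third moment. Let $A$ be diagonal in these bases. Choose its eigenvalues small and positive, and such that they and their pairwise products are all distinct.

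Near this model, $P$ has simple nonzero eigenvalues $\lambda_\Psi$ on $F$, and its mean-zero eigenfunctions $\Psi$ depend analytically on the parameters. Since $\mathrm{sig}(\Psi)_r=\lambda_\Psi^rE[\Psi f]$, it suffices to show that no $E[\Psi f]$ vanishes identically in this neighborhood.

We first make $\Psi$ correlate with a basis function $u$ of some $V_c$. If $\Psi=u$ in the diagonal model, there is nothing to do. Otherwise $\Psi=uv$ there, where $u\in V_c$ and $v\in V_{c'}$ have eigenvalues $\lambda$ and $\nu$, and we may take $c'\ne0$. Change $Av$ to $\nu v+\varepsilon u$. Up to a constant, the eigenfunction becomes

$$\Psi=uv+\varepsilon\lambda(\lambda\nu-A)^{-1}\tau(u^2).$$

Stationarity gives $E[uv]=\varepsilon\lambda/(1-\lambda\nu)$, and shows that $v$ is uncorrelated with the other basis functions of $V_c$. The coefficient of $u$ in $\tau(u^2)$ is $Eu^3$. Hence

$$E[\Psi u]=\varepsilon\lambda\,Eu^3\left(\frac1{1-\lambda\nu}-\frac1{\lambda-\lambda\nu}\right)\ne0 .$$

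If $c\ne0$, take a basis function $\varphi\in V_0$ and add $\varepsilon'u$ to $A\varphi$. The chains on which $\Psi$ depends are unaffected. Stationarity now gives

$$E[\Psi\varphi]=\lambda_\Psi\big(\lambda_\varphi E[\Psi\varphi]+\varepsilon'E[\Psi u]\big),$$

so $E[\Psi\varphi]\ne0$. In every case $\Psi$ correlates with some element of $V_0$. A small change of the sensor then makes $E[\Psi f]\ne0$. ∎

If chain $0$ has two states, changing its sensor only rescales $f$. The lemma then holds for every sensor with $f\ne0$.

## 2.2 Finitely Many Candidates

For the rest of this chapter we consider two-state chains, and we put $n=C-1$. In this section and the next, $A$ is any complex matrix on a space $V$ with basis $z_0=f,z_1,\dots,z_n$. Put

$$H=\mathrm{span}(z_1,\dots,z_n),\qquad p=z_1+\dots+z_n .$$

We call $A$ *normalized* if $Az_0=az_0+p$ for some $a$. A normalized matrix has $C^2-n$ free entries, and we call it generic if these are generic.

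Let $\iota(\ell)$ be the component of $f\ell$ in $K$. The *pair system* of $A$ is $(V,A,f,K,P_2,\iota)$. An isomorphism of pair systems consists of linear isomorphisms of $V$ and of $K$ that respect $A$, $f$, $P_2$ and $\iota$. It need not respect the bases.

Let $\Omega$ be the set of matrices for which $f$ is cyclic for $A$ and $g=\iota(Af)$ is cyclic for $P_2$.

**Lemma 2.** *Let $A$ be a generic normalized matrix. Then $A\in\Omega$. If $A'$ has an isomorphic pair system, then after rescaling its basis vectors $z_1',\dots,z_n'$, the matrix $A'$ is normalized and generic, and its entries are algebraic over $\mathbb Q(A)$.*

*Proof.* For $A\in\Omega$, let $\Phi(A)$ list the coefficients of the characteristic polynomials of $A$ and $P_2$, and the coordinates of $\iota(A^kf)$, $0\le k\le n$, in the basis $(P_2^jg)_j$. The map $\Phi$ is rational over $\mathbb Q$. Two matrices in $\Omega$ have the same value of $\Phi$ exactly when their pair systems are isomorphic. We will find a normalized matrix that is isolated in its fiber.

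Let $a<\lambda_1<\dots<\lambda_n$ be primes, and define $A_*z_0=az_0+p$ and $A_*z_i=\lambda_iz_i$. Then $f$ is cyclic, and $P_2$ has the distinct eigenvalues $a\lambda_i$ and $\lambda_i\lambda_j$.

We view a left eigenvector of $P_2$ as a symmetric form $X$ with $X(z_i,z_i)=0$ for all $i$. For $a\lambda_i$, its only nonzero entry is $X(z_0,z_i)=1$. For $\lambda_i\lambda_j$, its nonzero entries are

$$X(z_i,z_j)=1,\qquad X(z_0,z_i)=\frac1{\lambda_j-a},\qquad X(z_0,z_j)=\frac1{\lambda_i-a}.$$

All these forms are positive on $g=z_0p$. Hence $A_*\in\Omega$, and generic normalized matrices lie in $\Omega$.

For normalized $A$ near $A_*$, write $Az_i=\beta_iz_0+\sum_{j\ge1}b_{ij}z_j$ for $i\ge1$. Label the eigenvalues $\theta_i$ of $A$ and $\nu_{ij}$ of $P_2$ by continuity, and put

$$\Delta_{ij}=\nu_{ij}-\theta_i\theta_j\qquad(0\le i<j\le n).$$

We use the following observation. Suppose that, apart from loops, the only directed cycle in the support of $A$ is $k\leftrightarrow l$. Then $A$ and $P_2$ are block triangular. The number $\Delta_{kl}$ is the permanent minus the determinant of the $2\times2$ block, which is $2a_{kl}a_{lk}$. Every other $\Delta_{ij}$ is zero.

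Now let $A$ be near $A_*$ with $\Phi(A)=\Phi(A_*)$. Then all $\Delta_{ij}$ vanish.

*Step 1: $\beta=0$.* Whenever $\beta=0$, block triangularity gives $\Delta_{0i}=0$ for all $i$. By the observation, $\partial\Delta_{0i}/\partial\beta_k=2\delta_{ik}$ at $A_*$. The implicit function theorem therefore forces $\beta=0$.

*Step 2: the products $b_{ij}b_{ji}$.* Let $|b|$ be the largest modulus of an off-diagonal $b_{kl}$. When $\beta=0$, the function $\Delta_{ij}$ is invariant under diagonal conjugation of $(b_{kl})$. Its expansion in the off-diagonal entries thus has no linear terms, and its quadratic terms are multiples of $b_{kl}b_{lk}$. The observation gives

$$\Delta_{ij}=2b_{ij}b_{ji}+O(|b|^3)\qquad(1\le i<j).$$

*Step 3: the sums $b_{ij}+b_{ji}$.* Still with $\beta=0$, let $X$ be the left eigenvector for $\nu_{ij}$, and put

$$\rho_{ij}=\frac{2X(p,Ap)}{X(p,p)}-\theta_i-\theta_j .$$

We have $p=(A-\theta_0)f$. The eigenvector equation gives

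$$X(p,Av)=X\big(f,(\nu_{ij}-\theta_0A)v\big)\qquad(v\in H).$$

Taking $v=p$ and $v=A^{-1}p$ shows that the pair system determines $\rho_{ij}$. So $\rho_{ij}(A)=\rho_{ij}(A_*)=0$.

To differentiate $\rho_{ij}$, let a single off-diagonal entry $b_{kl}$ be nonzero. If $\{k,l\}=\{i,j\}$, the restriction of $X$ to $H$ is unchanged, and $\rho_{ij}=b_{kl}$. Otherwise, the left eigenvectors of $A|_H$ for $\theta_i$ and $\theta_j$ have disjoint supports. The restriction of $X$ is then their symmetric product, and $\rho_{ij}=0$. Thus

$$\rho_{ij}=b_{ij}+b_{ji}+O(|b|^2).$$

Steps 2 and 3 give $|b|^2=O(|b|^3)$, so $|b|=0$ near $A_*$. The eigenvalues then give $A=A_*$.

By the fiber dimension theorem, the image of the normalized matrices under $\Phi$ has dimension $C^2-n$. For generic $A$, the field $\mathbb Q(\Phi(A))$ therefore has transcendence degree $C^2-n$.

Finally, let $\Phi(A')=\Phi(A)$. Since $f'$ is cyclic, every index is reachable from $0$ in the support of $A'$. Rescale the basis so that the $n$ entries along a spanning tree equal $1$. The other $C^2-n$ entries generate a field containing $\mathbb Q(\Phi(A))$. They are therefore algebraically independent, and in particular nonzero. We can now rescale again to make $A'$ normalized. The same count shows that $A'$ is generic and algebraic over $\mathbb Q(\Phi(A))\subseteq\mathbb Q(A)$. ∎

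## 2.3 A Rank Test for Individual Chains

Let $\mathcal R$ be the space of relations of the form $(f\ell_0,\dots,f\ell_n)$ with $\ell_s\in V$. Write the collisions of such a sequence as $w_s=\sum_iw_{s,i}z_i^2$. Define polynomials $\omega_i$ and linear maps $R_i:\mathcal R\to V$ by

$$\omega_i(t)=\sum_sw_{s,i}t^s,\qquad R_i(I)=\omega_i(A)z_i .$$

For $i\ge1$ we have $w_{n,i}=0$, so $\deg\omega_i<n$. These objects depend only on $A$. In a model, (0.2) becomes

$$\sum_sP^s(f\ell_s)=\sum_{i=0}^n\tau_iR_i(I)+\sum_{i=0}^n\sigma_i\,\omega_i(1)\qquad(I\in\mathcal R).\tag{2.2}$$

**Lemma 3.** *Let $n\ge3$, and let $A$ be a generic normalized matrix.*

*(a) For each $i\ge1$, $\omega_i$ ranges over all polynomials of degree less than $n$. Hence the image of $R_i$ is $\mathrm{span}(z_i,Az_i,\dots,A^{n-1}z_i)$.*

*(b) The functionals $\omega_0(1),\dots,\omega_n(1)$ are linearly independent on $\mathcal R$.*

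*(c) If $\eta\in\mathbb C^n$ has at least two nonzero entries, then $R_\eta=\sum_{i=1}^n\eta_iR_i$ maps onto $V$.*

*Proof.* We construct a matrix with these properties, and then show that they persist nearby.

*Step 1: choice of nodes.* For $1\le i\le n$, put $\lambda_i=i+1$ and $g_i(t)=(t+i)/(t-\lambda_i)$. Let $l_{ij}$ be the polynomial of degree less than $n$ with $l_{ij}(\lambda_i\lambda_k)=\delta_{jk}$ for $1\le k\le n$, and put $g_{ij}=l_{ij}g_i$.

Let $V$ be the space of functions on $n+1$ nodes $t_0,\dots,t_n$. We claim that generic nodes have the following properties.

1. Any $n+1$ of the functions $1,\ t,\ 1/t,\ g_1,\dots,g_n$ form a basis of $V$.
2. For $k\ne i$, the functions $g_{i1},\dots,g_{in},g_{kk}$ form a basis.
3. If $J\subset\{1,\dots,n\}$ and $2\le|J|<n$, the $g_{ij}$ with $i\in J$ and $j\notin J\setminus\{i\}$ span $V$.
4. The functions $g_{11},\dots,g_{nn}$ are independent, and a nonzero functional $\xi$ annihilating them satisfies
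$$\xi(g_{12})\xi(g_{23})\xi(g_{31})\ne\xi(g_{21})\xi(g_{32})\xi(g_{13}).$$

Any $n+1$ linearly independent rational functions remain independent on generic nodes. Properties 1 and 2 therefore follow by inspecting poles.

For property 3, put $q_i(t)=\prod_{j\in J\setminus\{i\}}(t-\lambda_i\lambda_j)$. For fixed $i$, the listed functions span $q_ig_i$ times the polynomials of degree at most $n-|J|$. This space contains a function whose only finite pole is $\lambda_i$. It also contains the polynomials $(t+i)q_i(t)r(t)$ with $\deg r<n-|J|$.

These polynomial subspaces differ for different $i$, because their monic elements of least degree have different negative roots. The total dimension is thus at least $|J|+(n-|J|+1)=n+1$, which proves property 3.

For property 4, let $\xi(\varphi)$ be the determinant of the values of $g_{11},\dots,g_{nn},\varphi$ at the nodes. For $k\ge1$, multiply row $k$ by $t_k-\lambda_k$ and let $t_k\to\lambda_k$. That row becomes the row of residues at $\lambda_k$.

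For $i\ne j$, subtract from $g_{ij}$ the multiple of $g_{ii}$ that cancels its pole. Up to a common nonzero factor, the limit of $\xi(g_{ij})$ is the value of this difference at $t_0$, namely

$$\frac{t_0+i}{\lambda_i\lambda_j-\lambda_i}\prod_{k\ne i,j}\frac{t_0-\lambda_i\lambda_k}{\lambda_i\lambda_j-\lambda_i\lambda_k}.$$

The two triple products in property 4 now have the same factors, except that $(\lambda_2-\lambda_3)(\lambda_3-\lambda_1)(\lambda_1-\lambda_2)$ changes sign. They are nonzero and opposite. Their difference is therefore a nonzero rational function of the nodes. Where it is nonzero we have $\xi\ne0$, so the $g_{ii}$ are independent.

*Step 2: the matrix and its relations.* Let $A_\circ$ be multiplication by $t$. By property 1, $t=a+\sum_ic_ig_i$ on the nodes, with every $c_i\ne0$. In the basis $z_0=1$, $z_i=c_ig_i$, the matrix $A_\circ$ is normalized, and

$$A_\circ z_i\equiv\lambda_iz_i+c_ip\pmod{z_0}.$$

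Let $B:H\to H$ send $z_i$ to the right-hand side. If $Bu=0$, then $tu$ is constant, and property 1 gives $u=0$. So $B$ is invertible.

In (0.1), write $Q_s=z_0u_s+Q_s^H$, with $u_s\in H$ and $Q_s^H\in\mathrm{Sym}^2H$. Choosing $\ell_s$ amounts to choosing $u_s$ and $w_{s,0}$ freely. Modulo $z_0V$,

$$\mathcal AQ_{s+1}\equiv\Lambda Q^H_{s+1}+p\,x_s ,$$

where $\Lambda(z_iz_j)=\lambda_i\lambda_jz_iz_j$, and $x_s$ is $Bu_{s+1}$ plus a linear function of $Q_{s+1}^H$. We may therefore use $x_0,\dots,x_{n-1}\in H$ as free variables in place of $u_1,\dots,u_n$. Since

$$p\,x_s=\sum_ix_{s,i}z_i^2+\sum_{i<j}(x_{s,i}+x_{s,j})z_iz_j ,$$

we have $w_{s,i}=x_{s,i}$ for $i\ge1$.

Use $y_{ij}=\omega_i(\lambda_i\lambda_j)$, $1\le i,j\le n$, as coordinates for $\omega_1,\dots,\omega_n$. The coefficient of $z_iz_j$ in $Q_0$ is $y_{ij}+y_{ji}$. Hence $I\mapsto Q_0$ maps onto $K$, and the relations are described by

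$$u_0=0,\qquad y_{ij}=-y_{ji}\quad(i\ne j),$$

with $\omega_0$ and the $y_{ii}$ free. This proves (a) for $A_\circ$. It also proves (b), because $l_{ii}(1)\ne0$.

The image of $R_\eta$ is spanned by

$$\eta_ic_ig_{ii}\qquad\text{and}\qquad\eta_ic_ig_{ij}-\eta_jc_jg_{ji}.$$

If the support $J$ of $\eta$ satisfies $2\le|J|<n$, property 3 shows that the image is $V$. If $|J|=n$, a functional $\xi$ annihilating the image annihilates every $g_{ii}$ and satisfies $\eta_ic_i\xi(g_{ij})=\eta_jc_j\xi(g_{ji})$. Multiply these equations for $(i,j)=(1,2),(2,3),(3,1)$. Property 4 then forces $\xi=0$. This proves (c) for $A_\circ$.

*Step 3: nearby matrices.* Since $I\mapsto Q_0$ is onto, $\mathcal R$ varies continuously near $A_\circ$. So (a) and (b) persist. By (a), each subspace $\mathcal R\cap\{\omega_i=0\}$, $i\ge1$, also varies continuously.

Suppose that (c) fails along a sequence $A_m\to A_\circ$. Then there are unit functionals $\xi_m$, and vectors $\eta^m$ with at least two nonzero entries, such that $\xi_mR_{\eta^m}=0$. Scale $\eta^m$ so that an entry of largest modulus is $1$. Pass to a subsequence along which this entry has a fixed index $i$ and both sequences converge.

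By Step 2, the limit of $\eta^m$ is the unit vector $e_i$. The limit $\xi$ of $\xi_m$ therefore annihilates $g_{i1},\dots,g_{in}$.

Write $\eta^m=e_i+\varepsilon_m\delta^m$, where $\varepsilon_m>0$ and $\delta^m$ is a unit vector with $\delta^m_i=0$. We may assume $\delta^m\to\delta$. On the relations with $\omega_i=0$ we have $\xi_mR_{\delta^m}=0$, and hence $\xi R_\delta=0$ in the limit. Choose $k$ with $\delta_k\ne0$, and take the relation whose only nonzero coordinate is $y_{kk}=1$. We obtain $\xi(g_{kk})=0$, contradicting property 2.

Thus (a), (b) and (c) hold on an open set, and so at every generic point. ∎

## 2.4 Proof of Theorem 1

Rescaling the centered readings of both models by the same factor, we may assume that $f=z_0$ is a centered indicator. Scale $z_1,\dots,z_n$ so that $A$ is normalized. If $z_i$ is $\gamma_i$ times the centered indicator of a state of probability $\mu_i$, then $\tau_i=\gamma_i(1-2\mu_i)$. The numbers $\gamma_i$ and the normalized matrix do not involve the parameters $\mu_i$. Hence $A$ is generic, and $\tau_0,\dots,\tau_n$ are algebraically independent over the algebraic closure $\Bbbk$ of $\mathbb Q(A)$ in $\mathbb C$.

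*Step 1: matching the linear systems.* We use primes for the objects of $M'$. In each model, signatures satisfy a linear recurrence of order at most $C(C+1)/2$. By (2.1), the signatures of $f$ and of $f\cdot A^sf$, $1\le s\le C$, agree with their primed counterparts in the first $C(C+1)$ terms. They therefore agree in all terms.

Since $A\in\Omega$, these functions generate $F$ under $P$. So $\mathrm{sig}'(F')\supseteq\mathrm{sig}(F)$, and the latter space has dimension $C(C+1)/2$ by Lemma 1. This is the largest possible value of $\dim F'$. Hence $M'$ has exactly $C$ two-state chains, and $\Theta=(\mathrm{sig}')^{-1}\mathrm{sig}$ is an isomorphism from $F$ to $F'$. It satisfies

$$\Theta P=P'\Theta,\qquad\Theta f=f',\qquad\Theta V=V',\qquad\Theta(f\ell)=f'\cdot\Theta\ell\quad(\ell\in V).$$

The pair systems are thus isomorphic. By Lemma 2, we may take $A'$ normalized and generic, with entries in $\Bbbk$.

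We identify $V'$ with $V$ through $\Theta$. This identification is defined over $\Bbbk$, because it sends $A^kf$ to $A'^kf'$. A sequence $(f\ell_s)$ is a relation exactly when $\sum_sP^s(f\ell_s)$ lies in $V$ modulo constants. So the two models have the same space $\mathcal R$, and (2.2) gives

$$\sum_{i=0}^n\tau_iR_i=\sum_{j=0}^n\tau'_jR'_j .\tag{2.3}$$

*Step 2: matching the chains.* All the maps $R_i$ and $R_j'$ are defined over $\Bbbk$. A linear form over $\Bbbk$ that annihilates every $R_j'$ annihilates the left side of (2.3). Since the $\tau_i$ are independent over $\Bbbk$, it annihilates each $R_i$. Hence each $R_i$ is a linear combination of the $R_j'$.

Fix $i\ge1$ and write $R_i=\sum_j\eta_jR_j'$. Evaluating at the relation $(f^2,0,\dots,0)$ gives $\eta_0=0$. By Lemma 3(a), $R_i$ is nonzero and is not onto. By Lemma 3(c) for $A'$, exactly one $\eta_j$ is nonzero. For this $j$,

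$$\mathrm{span}(z_j',\dots,A^{n-1}z_j')=\mathrm{span}(z_i,\dots,A^{n-1}z_i).$$

The vector $z_i$ is cyclic for the generic matrix $A$. Write $z_j'=q(A)z_i$ with $\deg q<n$. If $\deg q=e\ge1$, then $A^{n-e}z_j'$ lies in the left-hand space and not in the right-hand one. So $z_j'$ is a multiple of $z_i$.

Both bases are normalized, so $af+\sum_iz_i=a'f+\sum_jz_j'$. After renaming the chains, it follows that $z_i'=z_i$ for all $i$. In particular, the two matrices are equal and $R_i'=R_i$.

*Step 3: matching the states.* Evaluating (2.3) at $(f^2,0,\dots,0)$ gives $\tau_0=\tau_0'$. By Lemma 3(a) and (c), $R_1,\dots,R_n$ are linearly independent. So $\tau_i=\tau_i'$ for all $i$.

Taking expectations in (2.2) gives

$$\sum_sE[f\ell_s]=\sum_i\sigma_i\omega_i(1).$$

The left side is the same in both models, because $E[f\cdot A^sf]=\mathrm{Cov}(Y_0,Y_s)$ for $1\le s\le C$. Lemma 3(b) gives $\sigma_i=\sigma_i'$.

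In both models, the two values of $z_i$ are therefore the roots of $z^2=\tau_iz+\sigma_i$. Name the states by these values. The conditional means $Az_i$ then determine the same transition probabilities, and $EY+f$ determines the same sensor. So $M'$ is equivalent to $M$.

*Step 4: two readings.* Keep the sensor fixed. The laws of all pairs $(Y_0,Y_r)$ are determined by $\mu_0$, the characteristic polynomial of $A$, and the autocovariances of the state indicator of chain $0$ at lags $1,\dots,C$. These are $2C+1$ rational functions of the $C^2+C$ transition parameters. Their Jacobian has locally constant rank at a generic point. Their level set through $M$ thus has dimension at least $C^2-C-1$. ∎

## 2.5 Estimation from One Sample Path

Given $Y_1,\dots,Y_T$, compute the empirical law of $(Y_t,Y_{t+r},Y_{t+r+s})$ for $1\le r,s\le\log T$. Choose any one-sensor model of least order whose corresponding probabilities are all within $T^{-1/4}$ of the empirical ones, if such a model exists.

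**Corollary 1.** *Let $M$ be as in Theorem 1. Almost surely, the chosen model has $C$ two-state chains for all large $T$, and it converges to $M$ up to equivalence.*

*Proof.* A generic model has positive transition probabilities, so it forgets its initial state at a geometric rate. The Doob martingale of each empirical frequency therefore has increments $O(\log T/T)$. By Azuma's inequality, an error above $T^{-1/4}$ has probability at most $2\exp(-\kappa\sqrt T/\log^2T)$ for some $\kappa>0$.

By the Borel–Cantelli lemma, $M$ itself is eventually admissible, so the chosen order is eventually at most $C$. The models of order at most $C$, taken with their stationary laws, form a finite union of compact sets. The probabilities of triples are continuous on these sets. Every limit point of the chosen models thus has the same laws of triples as $M$, and is equivalent to $M$ by Theorem 1. ∎

# Chapter 3. A Reconstruction Algorithm

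The proof of Theorem 1 does not give an efficient algorithm. In this chapter we show that with $32d$ sensors the reconstruction becomes linear algebra, for any numbers of states up to $d+1$.

The idea is to compare (0.2), which the moments reveal, with (0.3), which can be computed from $A$ alone. We first show that a short relation whose sum in (0.3) vanishes has no collisions. We then show that such relations are numerous enough to reveal $K$.

Throughout the chapter we assume the hypotheses of Theorem 2, and we put

$$k=\lceil N/(15d)\rceil,\qquad L=2k .$$

Since $N\ge32d$,

$$4d(L+1)\le\tfrac8{15}N+12d\le N-d .\tag{3.1}$$

## 3.1 Detecting Collisions

**Lemma 4.** *For generic $A$, if $w_0,\dots,w_L\in D$ and $\sum_s\mathcal A^sw_s=0$, then every $w_s$ is zero.*

*Proof.* This is a rank condition, so one example suffices. Put $e=N-2d(L+1)$. Split the chains into two groups whose orders differ by at most $d$. Each group has order at most $(N+d)/2$, which is at most $e$ by (3.1).

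Let $\pi':V\to\mathbb R^e$ be injective on the sum of the $V_c$ in each group. Let $\pi:V\to\mathbb R^d\oplus\mathbb R^d$ embed every $V_c$ of the first group in the first summand, and every $V_c$ of the second group in the second. Viewing $D$ as a space of symmetric tensors, we see that $\pi\otimes\pi'$ is injective on $D$. The same then holds for almost every pair of maps.

We can therefore choose $\pi_0,\dots,\pi_L,\pi'$ so that every $\pi_j\otimes\pi'$ is injective on $D$, and so that together they identify $V$ with $(\mathbb R^{2d})^{L+1}\oplus\mathbb R^e$. Let $A$ act by distinct scalars $\lambda_j$ on the first $L+1$ summands, and by the identity on the last.

Applying $\pi_j\otimes\pi'$ to $\sum_s\mathcal A^sw_s=0$ gives $\sum_s\lambda_j^sw_s=0$ for every $j$. This Vandermonde system has only the zero solution. ∎

## 3.2 Relations with Prescribed Collisions

**Lemma 5.** *Let $O$ be a set of $16d$ sensed chains, and let $U=\mathrm{span}\{f_c:c\in O\}$. In a generic model, for every $Q\in K$ and $w\in D$ there is a relation $I\in(UV)^{L+1}$ with*

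$$w_0=w,\qquad w_1=\dots=w_L=0,\qquad Q_k\equiv Q\pmod{UV}.$$

*Proof.* Let $\bar K$ be the image of $K$ in $\mathrm{Sym}^2V/UV=\mathrm{Sym}^2(V/U)$. With $Q_0=0$, consider the map

$$(Q_1,\dots,Q_L)\longmapsto\big((\mathcal AQ_{s+1}-Q_s)_{0\le s<L},\ Q_L,\ Q_k\big)\bmod UV$$

from $K^L$ to $\mathrm{Sym}^2(V/U)^L\times\bar K\times\bar K$. If it is onto, take a preimage of $((w,0,\dots,0),0,Q)$ and define $I$ by (0.1). This is the required relation. It therefore suffices to find one $A$ for which the map is onto.

Let $H_c$ be a complement of $f_c$ in $V_c$ for $c\in O$, and let $H_c=V_c$ otherwise. Choose bases $(z_\alpha)$ of these spaces. Set $Az_\alpha=\lambda_\alpha z_\alpha$ with distinct nonzero $\lambda_\alpha$. For $j\in O$, set $Af_j=p_j$, where the vectors $p_j\in\bigoplus_cH_c$ are in general position.

A functional annihilating the image consists of symmetric forms $X_0,\dots,X_{L-1}$ on $V/U$ and functionals $X_L,Z$ on $\bar K$. With suitable signs, they satisfy

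$$X_{s-1}(\mathcal AQ')=X_s(Q')+\delta_{sk}Z(Q')\qquad(1\le s\le L,\ Q'\in K).\tag{3.2}$$

Fix a basis vector $z_\alpha\in H_c$, and one of the two windows $0\le s<k$ and $k\le s<2k$. Take $Q'=z_\alpha z_\beta$ with $z_\beta\notin H_c$. Then (3.2) shows that $X_s(z_\alpha,z_\beta)$ is geometric within the window, with ratio $\lambda_\alpha\lambda_\beta$. Taking $Q'=f_jz_\alpha$ gives

$$X_s(z_\alpha,p_j)=0\qquad(j\in O\setminus\{c\}).$$

We claim that these equations force $X_s(z_\alpha,\cdot)=0$ throughout the window. This is a rank condition on the $p_j$, so one choice of them suffices. Let $\dim H_c$ of the vectors $p_j$, $j\ne c$, be the basis of $H_c$. At least $15d$ vectors remain. Partition the basis vectors outside $H_c$ into at most $15d$ sets of size at most $k$, and use one remaining $p_j$ for the sum over each set. Each set gives a Vandermonde system with only the zero solution, which proves the claim.

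Vectors in general position satisfy these finitely many rank conditions simultaneously. Hence $X_0=\dots=X_{L-1}=0$, and (3.2) gives $X_L=Z=0$. ∎

## 3.3 The Algorithm

We store an element of $F$ as the first $\bar N(\bar N+1)/2$ terms of its signature. By Lemma 1 and the Cayley–Hamilton theorem, this loses no information. Fix two disjoint sets $O_1,O_2$ of $16d$ sensed chains, and let $U_1,U_2$ be the spans of their functions $f_c$.

**Algorithm 1. Reconstruction of a latent structure influence process**

1. Compute $V$ as the span of the shifts of $\mathrm{sig}(f)$, and $A$ as the shift on it. This gives $N$, $k$ and $L$. From (2.1), compute each $f_c\in V$ and each linear map $\ell\mapsto\mathrm{sig}(f_c\ell)$.
2. For $i=1,2$, compute the space of sequences $I\in(U_iV)^{L+1}$ such that $\sum_sP^sI_s$ lies in $V$ modulo constants.
3. Within this space, keep the sequences with $\sum_s\mathcal A^sI_s=0$ in $\mathrm{Sym}^2V$. Let $K_i$ be the sum of $U_iV$ and the span of their partial sums $\sum_{s\ge k}\mathcal A^{s-k}I_s$. Put $K=K_1\cap K_2$.
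4. Compute the operators on $V$ that are self-adjoint for every symmetric form annihilating $K$. Their joint eigenspaces are the $V_c$.
5. For each $w$ in a basis of $D$, solve for a relation $I\in(U_1V)^{L+1}$ with collisions $(w,0,\dots,0)$. Read $\tau(w)$ from the signature of $\sum_sP^sI_s$, and put $\sigma(w)=\sum_sE[I_s]$.
6. Find the primitive idempotents of each algebra $\mathbb R\oplus V_c$. Using them as the indicators of the states, output the transition and sensor probabilities.

*Proof of Theorem 2.* Step 1 is valid because $Af,\dots,A^Nf$ is a basis of $V$. By (0.2), Step 2 finds exactly the relations.

By (0.3) and Lemma 4, Step 3 keeps exactly the relations without collisions. For these, the partial sum equals $Q_k$. Lemma 5 with $w=0$ gives

$$K_i=K+U_iV=K\oplus\bigoplus_{c\in O_i}f_cV_c .$$

Since $O_1$ and $O_2$ are disjoint, the intersection is $K$.

The symmetric forms annihilating $K$ are those for which the $V_c$ are mutually orthogonal. They include $\xi\otimes\xi$ for every functional $\xi$ that vanishes on all summands but one. If an operator is self-adjoint for this form, then $\xi$ is an eigenvector of its transpose. So the operators of Step 4 act by a scalar on each $V_c$. Conversely, every such operator is self-adjoint for all the forms. Step 4 therefore recovers the chains and their numbers of states. The sensed chain $c$ is the summand containing $f_c$.

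The splitting $K\oplus D$ is now known, so the collisions are known linear functions of $I$. The systems in Step 5 are solvable by Lemma 5, and (0.2) gives

$$\sum_sP^sI_s=\tau(w)+\sigma(w).$$

The expectations are available because $E[f_c\cdot A^sf]=\mathrm{Cov}(Y^{(c)}_0,Y_s)$ for $s\ge1$.

We now know the multiplication on $\mathbb R\oplus V_c$, which is the algebra of all functions of $x_c$. Its primitive idempotents are the indicators $1_s$ of the states. They are found by diagonalizing the multiplication operators simultaneously and scaling the eigenvectors. The constant part of $1_s$ is $\mu_c(s)$, and

$$\Pr(S^{(c)}_{t+1}=s\mid S_t)=\mu_c(s)+A\big(1_s-\mu_c(s)\big),\qquad\Pr(Y_t^{(c)}=1\mid S_t)=EY_t^{(c)}+f_c .$$

Expanding the right-hand sides in the indicators gives a model equivalent to $M$.

Every space used has dimension polynomial in $\bar N$. Signatures are shifted by $O(\bar N)$ places, so all lags are $O(\bar N^2)$. ∎

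# Chapter 4. Conclusions

We have shown that unobserved members leave a complete trace in a generic influence process. For at least four two-state chains, one noisy sensor determines the process among all models of no larger order. For chains with at most $d+1$ states, $32d$ sensors give a polynomial reconstruction from exact moments. Both results rest on the collisions that occur when two chains are influenced by the same chain, which a recursion on the marginals alone discards.

Three questions remain open.

- We have not proved the one-sensor theorem for chains with more than two states, and we have no efficient one-sensor algorithm.
- Our genericity is relative to the full parameter space. Networks with prescribed zero or tied influences need a separate argument.
- We have not bounded the conditioning of the reconstruction. Corollary 1 gives consistency, but the sample length needed may grow very quickly with the size of the group.

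# Bibliography

[1] W. Dong. *Influence Modeling of Complex Stochastic Processes*. Master's thesis, MIT, 2006.

[2] C. Asavathiratham. *The Influence Model: A Tractable Representation for the Dynamics of Networked Markov Chains*. PhD thesis, MIT, 2000.

[3] C. A. Gómez Uribe. *Estimation on a Partially Observed Influence Model*. Master's thesis, MIT, 2003.

[4] C. He, Y. Wan and F. L. Lewis. On the identifiability of the influence model for stochastic spatiotemporal spread processes. arXiv:1810.11548, 2018.

[5] S. Roy. Comments regarding "On the identifiability of the influence model for stochastic spatiotemporal spread processes". arXiv:1811.02171, 2018.

[6] T. Petrie. Probabilistic functions of finite state Markov chains. *Annals of Mathematical Statistics* 40, 1969.

[7] E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 2009.

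[8] P. Geiger, K. Zhang, M. Gong, D. Janzing and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015. arXiv:1411.3972.

[9] I. Benjamini, H. Helman Tov and M. Zhukovskii. Global information from local observations of the noisy voter model on a graph. arXiv:2207.01224, 2022.

[10] B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14, 1966.

[11] S. E. Leurgans, R. T. Ross and R. B. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications* 14, 1993.
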